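# Certified Watermark Removal Follows from Nested Half-Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A regeneration attack adds Gaussian noise to an embedding of an image and then rebuilds the image. Zhao et al. proved that this attack forces every detector of an invisible watermark to obey a Gaussian trade-off between false positives and false negatives. We give a short, self-contained proof of their theorem at full strength. It rests on one inequality: the intersection of two events is no more likely than either event, and is exactly as likely as the smaller one when they are nested. The proof invokes no testing or privacy lemma, and it needs no critical value, derivative, or separate endpoint case. The utility theorem of Zhao et al. follows as a special case, with its failure probability in closed form. The underlying Gaussian bound is known, and the slicing technique comes from classical rearrangement theory. Our contribution is the simpler derivation.

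## 1 Introduction

An invisible watermark changes an image only slightly, so a moderate amount of noise can conceal whether it is present. Zhao et al. [1] turned this observation into an attack that uses a generative model to restore the noisy image. Their main theorem says that, after the attack, the false positive rate $\epsilon_1$ and false negative rate $\epsilon_2$ of every detector satisfy

$$\epsilon_2\ \ge\ \Phi\big(\Phi^{-1}(1-\epsilon_1)-\mu\big).$$

Here $\Phi$ is the standard normal distribution function, and $\mu$ bounds the size of the embedded watermark in units of the noise level.

The proofs of this bound that we know are of two types. *Multiplier* proofs compare the likelihood ratio with a critical value, which is either solved for or optimized. They include the Neyman–Pearson argument on which [1] relies. *Gradient* proofs bound the effect of an infinitesimal shift and then integrate it. Both types introduce an auxiliary quantity that disappears from the answer. This suggests a question:

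<p align="center"><em>Can the exact bound be obtained just by comparing probabilities of events?</em></p>

It can. The watermarked noise distribution is a superposition of restrictions of the clean one to parallel half-spaces. Parallel half-spaces are nested. A half-space detector is therefore best on every one of these slices at once, and adding up the slices proves the theorem.

This paper contains the following:

- A complete proof of the certified removal theorem [1, Theorem 4.3] from the Gaussian density and the formula $\mathbb E[Y]=\int_0^\infty\Pr[Y>r]\,dr$ for $Y\ge0$.
- The same bound, by the same argument, for errors averaged over random images and keys.
- A derivation of the utility guarantees [1, Theorem 4.4 and Corollary 4.5] from the removal theorem, without the two further privacy results used in [1].

## 2 Related Work and Background

### 2.1 Related Work

**Provable watermark removal.** Zhao et al. [1] derive their theorem from the Neyman–Pearson lemma [2] and the trade-off functions of Dong, Roth and Su [3]. For utility they use results of Balle and Wang [4] and Mironov [5]. Saberi et al. [6] bound the sum of the two errors in terms of a Wasserstein distance.

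**Shifted Gaussian measures.** The inequality behind the theorem is the Gaussian shift inequality of Li and Kuelbs [7], which is also the basis of randomized smoothing. Cohen, Rosenfeld and Kolter [8, Appendix A] prove it by the Neyman–Pearson exchange argument. This is the simplest earlier proof we know, and the Neyman–Pearson route remains in use in recent work [9, Lemma B.1]. Salman et al. [10] and Levine et al. [11] give gradient proofs. Zhang et al. [12] use Lagrangian duality.

**Rearrangement.** Slicing a function into level sets and then using nestedness is the standard proof of the Hardy–Littlewood rearrangement inequality; see [13, Theorems 1.13 and 3.4]. We borrow that idea. Jauch et al. [14] study the related representation of likelihood-ratio-ordered distributions as mixtures of truncations. We have not seen the Gaussian bound proved this way, although the argument is elementary enough to be folklore. Our proofs assume none of these results.

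### 2.2 Problem Setup

We use the model of [1]. Images lie in $\mathbb R^n$, norms are Euclidean, and all maps are measurable. We set $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$, and extend $\Phi$ accordingly.

**Definition 2.1 (Invisible watermark).** A scheme turns a clean image $x$ and auxiliary data $\mathsf{aux}$, such as a key, into an image $x_w$. The watermark is *$\Delta$-invisible* if $\|x_w-x\|\le\Delta$.

**Definition 2.2 (Detection errors).** A detector is a possibly randomized map $\mathsf{Detect}(\cdot,\mathsf{aux})$ from images to $\{0,1\}$. Given an attack, its Type I error $\epsilon_1$ is the probability that it outputs $1$ on the attacked version of $x$. Its Type II error $\epsilon_2$ is the probability that it outputs $0$ on the attacked version of $x_w$.

**Detector's capabilities.** As in the proof in [1], the triple $(x,x_w,\mathsf{aux})$ is fixed; Corollary 4.4 allows it to be random. The detector may know this triple and the attack algorithm, and its running time is unrestricted.

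## 3 The Regeneration Attack and the Proposed Argument

### 3.1 The Attack

Fix an embedding $\phi:\mathbb R^n\to\mathbb R^d$, a noise level $\sigma>0$, and a possibly randomized reconstruction map $\mathcal A:\mathbb R^d\to\mathbb R^n$. On input $y$, the attack of [1] outputs

$$\mathcal A\big(\phi(y)+\mathcal N(0,\sigma^2I_d)\big).\tag{1}$$

The noise and the coins of $\mathcal A$ and $\mathsf{Detect}$ are independent. We assume nothing else about $\mathcal A$, so it may be a classical denoiser or a diffusion sampler.

### 3.2 The Slicing Argument

Let $W$ be the normalized coordinate of the noisy embedding in the direction of the watermark. Watermarking reweights the clean distribution by a nondecreasing function of $W$. Cutting that function into horizontal slices writes the detection probability as an integral of clean probabilities of the form

$$\Pr[\text{the detector fires and }W\text{ exceeds a threshold}].$$

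Each of these is at most $\epsilon_1$, and at most the probability of exceeding the threshold. The rule that fires on the top $\epsilon_1$ fraction of values of $W$ attains the smaller of these two numbers at every threshold.

## 4 Theoretical Analysis

This section states the guarantees. Appendix B proves them in full.

### 4.1 Certified Watermark Removal

The next two definitions are those of [1].

**Definition 4.1 ($f$-Certified-Watermark-Free).** An attack is *$f$-CWF* if the errors of every detector satisfy $\epsilon_2\ge f(\epsilon_1)$.

**Definition 4.2 (Local Lipschitz property).** The embedding is *$L_{x,w}$-locally Lipschitz* if $\|\phi(x_w)-\phi(x)\|\le L_{x,w}\|x_w-x\|$ for the given pair of images.

**Theorem 4.3 (Zhao et al.).** *Suppose that the watermark is $\Delta$-invisible and $\phi$ is $L_{x,w}$-locally Lipschitz. Put $\mu=L_{x,w}\Delta/\sigma$. Then the attack (1) is $f$-CWF for*

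$$f(\epsilon_1)=\Phi\big(\Phi^{-1}(1-\epsilon_1)-\mu\big),\qquad 0\le\epsilon_1\le1.$$

Error rates are often measured over a population of images and keys. A uniform bound on the embedded watermark gives the same curve in that setting.

**Corollary 4.4.** *Let $(x,x_w,\mathsf{aux})$ be random and independent of the noise and coins. Suppose that $\|\phi(x_w)-\phi(x)\|\le\sigma\mu$ almost surely, for a constant $\mu$. Then the averaged errors of every detector satisfy $\epsilon_2\ge\Phi(\Phi^{-1}(1-\epsilon_1)-\mu)$.*

### 4.2 Utility Guarantees

Checking whether the reconstruction failed is itself a detector. Theorem 4.3 therefore limits how much a watermark can raise the failure probability.

**Theorem 4.5.** *In the setting of Theorem 4.3, suppose that the attack on $x$ lands within distance $\xi$ of $x$ with probability at least $1-\delta$. Then the attack on $x_w$ lands within distance $\xi$ of $x$ with probability at least $1-\tilde\delta$, where*

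$$\tilde\delta=\Phi\big(\Phi^{-1}(\delta)+\mu\big).$$

This is the utility theorem of [1] with its minimization solved, as the next statement shows.

**Corollary 4.6.** *We have $\tilde\delta\le e^{\mu^2/2}\sqrt\delta$. If $\mu>0$, then also*

$$\tilde\delta=\inf_{v\in\mathbb R}\left\{\delta e^v+\Phi\Big(\frac\mu2-\frac v\mu\Big)-e^v\,\Phi\Big(-\frac\mu2-\frac v\mu\Big)\right\},\tag{2}$$

*and the infimum is attained when $0<\delta<1$.*

The right side of (2) is the failure probability in [1, Theorem 4.4]. The first assertion implies the bound $e^{\mu^2}\sqrt\delta$ of [1, Corollary 4.5]. The calculation given there also yields the smaller constant.

## 5 Evaluation

**Baselines.** The table lists the steps each proof takes once the two Gaussian laws have been written down.

| Proof | Remaining steps |
|---|---|
| Trade-off functions [1] | Rescale, project to a line, add noise to compare shifts, and post-process. Import the Neyman–Pearson lemma, the post-processing lemma, and the Gaussian trade-off formula. |
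| Gradient [10, 11] | Differentiate a Gaussian convolution, solve an extremal problem for the derivative, compose with $\Phi^{-1}$, and integrate. |
| Duality [12] | Introduce a multiplier, evaluate the integral of a positive part, and optimize the multiplier. |
| Exchange [8] | Match a half-space to the detector, solve for the critical likelihood ratio, compare signed differences on its two sides, and cancel. |
| This paper | Match a half-space to the detector and integrate the intersection bound. |

**The closest baseline.** In the notation of Appendix B, the most compressed exchange argument sets $c=e^{mt-m^2/2}$ and checks that $(\mathbf 1_H-\mathbf 1_D)(\Lambda-c)\ge0$ on both sides of the hyperplane. It then takes expectations and cancels the terms containing $c$. When $\epsilon_1=0$ and $m>0$, the value $c$ is infinite, so a short separate argument is needed.

Our proof removes the critical value, the signed comparison, the cancellation, and the exceptional case. In their place it uses nestedness and the tail formula for an expectation. The saving over this compressed argument is modest. The two are of similar length, and our claim is only that ours has fewer things to choose and check. The saving over the other three routes is larger.

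## 6 Conclusion

The exact removal guarantee for regeneration attacks follows from the fact that parallel half-spaces are nested. The same comparison covers random images and keys, and applying it to reconstruction failure gives the utility guarantee.

## A Additional Discussion in FAQ Style

**Is the Neyman–Pearson lemma assumed somewhere?** No. The optimality of the half-space is a conclusion of the proof, obtained by integrating (5). No post-processing lemma is needed either, because the detector's verdict is an event on the space of noise and coins.

**Are the degenerate cases covered?** Yes, without changing the proof. For $\epsilon_1=0$ the event $H$ below is empty, and for $\epsilon_1=1$ it is the whole space. If $\phi(x_w)=\phi(x)$, any unit vector $u$ will do, and each $G_r$ is empty or the whole space.

**Can the curve be improved?** Not under these hypotheses. Take $\phi$ and $\mathcal A$ to be the identity, $L_{x,w}=1$, and $\|x_w-x\|=\Delta$. A detector can then compute $W$, and firing on $H$ gives equality for every $\epsilon_1$.

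**What if the noise variance depends on the image?** This happens in some variational autoencoders. Such attacks are not of the form (1), and the theorem does not cover them, here or in [1].

## B Proofs of Technical Results

**Proof of Theorem 4.3.** Write $\phi(x_w)-\phi(x)=\sigma m u$ with $\|u\|=1$ and $0\le m\le\mu$. On either input the attack outputs $\mathcal A(\phi(x)+\sigma Z)$, where $Z\sim\mathcal N(0,I_d)$ for $x$ and $Z\sim\mathcal N(mu,I_d)$ for $x_w$. Let $P_0$ and $P_1$ be the corresponding joint laws of $Z$ and the independent coins of $\mathcal A$ and $\mathsf{Detect}$. With $W=\langle u,Z\rangle$, the Gaussian density gives

$$W\sim\mathcal N(0,1)\text{ under }P_0,\qquad W\sim\mathcal N(m,1)\text{ under }P_1,\qquad \Lambda:=\frac{dP_1}{dP_0}=e^{mW-m^2/2}.\tag{3}$$

Put $G_r=\{\Lambda>r\}$. By the tail formula for an expectation, every event $E$ satisfies

$$P_1(E)=\mathbb E_{P_0}[\Lambda\mathbf 1_E]=\int_0^\infty P_0(E\cap G_r)\,dr.\tag{4}$$

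Let $D$ be the event that the detector outputs $1$, and let $H=\{W>t\}$ with $t=\Phi^{-1}(1-\epsilon_1)$. Both have $P_0$-probability $\epsilon_1$. Since $\Lambda$ is a nondecreasing function of $W$, one of $H$ and $G_r$ contains the other. Hence

$$P_0(D\cap G_r)\ \le\ \min\{\epsilon_1,\,P_0(G_r)\}\ =\ P_0(H\cap G_r).\tag{5}$$

Integrating over $r$ gives $P_1(D)\le P_1(H)$. Therefore $\epsilon_2\ge P_1(W\le t)=\Phi(t-m)\ge\Phi(t-\mu)$. ∎

**Proof of Corollary 4.4.** If $\mu=0$, the two experiments coincide and $\epsilon_2=1-\epsilon_1$. Otherwise we use the standard device of padding the shift to a fixed length. Set

$$s=\frac{\phi(x_w)-\phi(x)}{\sigma},\qquad u=\frac1\mu\Big(s,\sqrt{\mu^2-\|s\|^2}\Big)\in\mathbb R^{d+1},$$

so that $\|u\|=1$. Let $P_0$ and $P_1$ give the triple $(x,x_w,\mathsf{aux})$ and the coins their common law. Conditionally on these, let $Z\sim\mathcal N(0,I_{d+1})$ under $P_0$ and $Z\sim\mathcal N(\mu u,I_{d+1})$ under $P_1$. The two attacked images are then realized as $\mathcal A(\phi(x)+\sigma(Z_1,\dots,Z_d))$.

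With $W=\langle u,Z\rangle$ and $m=\mu$, the three statements in (3) hold conditionally on the triple. They also hold unconditionally, because $\mu$ is constant and the triple has the same law under both measures. The argument after (3) now applies unchanged. ∎

**Proof of Theorem 4.5.** Apply Theorem 4.3 to the detector $y\mapsto\mathbf 1\{\|y-x\|>\xi\}$, for which $\epsilon_1\le\delta$. The failure probability on $x_w$ is

$$1-\epsilon_2\ \le\ 1-f(\epsilon_1)=\Phi\big(\Phi^{-1}(\epsilon_1)+\mu\big)\ \le\ \tilde\delta.\qquad∎$$

**Proof of Corollary 4.6.** Let $W\sim\mathcal N(0,1)$ and $t_*=-\Phi^{-1}(\delta)$. By the Cauchy–Schwarz inequality,

$$\tilde\delta=\mathbb E\big[\mathbf 1\{W>t_*\}\,e^{\mu W-\mu^2/2}\big]\le\sqrt{\delta\;\mathbb E\big[e^{2\mu W-\mu^2}\big]}=e^{\mu^2/2}\sqrt\delta.$$

For (2), substitute $v=\mu t-\mu^2/2$. The expression in braces becomes

$$B(t)=\Phi(\mu-t)+e^{\mu t-\mu^2/2}\big(\delta-\Phi(-t)\big).$$

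Since $\Phi'(\mu-t)=e^{\mu t-\mu^2/2}\,\Phi'(-t)$, its derivative is

$$B'(t)=\mu\, e^{\mu t-\mu^2/2}\big(\delta-\Phi(-t)\big).$$

For $0<\delta<1$, this changes from negative to positive at $t_*$, so the minimum is $B(t_*)=\tilde\delta$. For $\delta=0$, the function $B$ decreases to $0$ as $t\to\infty$. For $\delta=1$, it is increasing and tends to $1$ as $t\to-\infty$. In both cases the infimum is again $\tilde\delta$. ∎
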